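\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,xspace}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\SMCSQ}{SMC$^2$\xspace}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\title{\SMCSQ without global mixing: error bounds for multimodal
posteriors on model-generated data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The IBIS and \SMCSQ algorithms reweight a population of parameter values
as data arrive, and rejuvenate it by MCMC moves. Known complexity bounds
for such samplers require either that the moves mix over the whole
posterior, or that no relevant mode ever becomes too light. We show that
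neither is needed when errors are averaged over data drawn from the Bayesian
model itself. For any model, and any moves that are not tuned on the
particles they act upon, we bound the error of the posterior and evidence
estimates by the tails of the importance weights and the \emph{number} of
slow directions of the MCMC kernels. In particular, suppose that there are
$R$ reweighting stages, with normalised weights of bounded second moment,
and that the kernels are reversible with at most $K$ spectral values above
$1-\lambda$. Then $\bigO(KR^2/\eps^3)$ particles and
$\bigO(\lambda^{-1}\log(R/\eps))$ steps per move give error $\eps$,
whatever the masses of the modes. Likelihood tempering has no such
property: in a Gaussian model choice problem of dimension $d$, IBIS needs
$\bigO(d^2)$ particles, while tempering with the same moves has exponential
cost for every schedule. Finally, for strongly mixing state-space models
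that are Lipschitz in a parameter of fixed dimension $d$, with a prior
comparable to the uniform law on a cube, \SMCSQ reaches a fixed accuracy at
cost $\V T^2$ up to logarithmic factors. Here $\V$ bounds the volume of
credible regions at each time $t\le T$, in units of $t^{-d/2}$. This last
result assumes neither identifiability, nor asymptotic normality, nor
mixing of the moves.
\end{abstract}

\section{Introduction}

\subsection{Objectives}

Take a Bayesian model with parameter $\theta\in\Theta$, prior $\pi_0$ and
observations $y_1,\ldots,y_T$. Our leading example is a state-space model,
in which a latent Markov chain $(x_t)$ has initial density $\mu_\theta$ and
transition density $f_\theta$, and $y_t$ has density $g_\theta(\cdot|x_t)$.
The quantities to be computed are the posteriors and the evidences,
\[
\pi_t(d\theta)=p(d\theta|y_{1:t}),\qquad Z_t=p(y_{1:t}),\qquad 1\le t\le T.
\]
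The IBIS algorithm \citep{Chopin02} approximates them by reweighting,
resampling and moving a set of $\theta$-particles. The \SMCSQ algorithm
\citep{CJP} does so for state-space models, with likelihoods estimated by
particle filters.

\citet{CJP} make two remarks that their analysis does not cover. One is
that the MCMC move must be invariant but need not be ergodic. The other is
that reading the data sequentially may pay off even if only $\pi_T$ is
wanted. Their complexity result supposes that each move returns exact draws
from $\pi_t$, and that $\pi_t$ is asymptotically Gaussian. In that
situation a single Markov chain would also succeed. We ask whether these
algorithms work when MCMC does not.

There is a familiar reason to expect that they do not. A mode may be
negligible at some time, lose all its particles, and become dominant later.
Local moves cannot repopulate it. We show that, for data generated by the
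model, the damage done by all such events is controlled by the number of
modes. Their masses need not be known or bounded, and they may split, merge
and move with the data.

\subsection{State of the art}

The behaviour of sequential Monte Carlo (SMC) samplers \citep{DDJ} as the
number of particles grows is well understood; see \citet{DelMoral} and
\citet{Chopin04}. \citet{Marion} and \citet{LeFay} give finite-sample
complexity bounds in terms of global mixing times or spectral gaps. For a
multimodal target, the gap of a local kernel is typically exponentially
small. \citet{Jacob} reviews the cost and the limitations of \SMCSQ.

A second group of results asks only for mixing within modes.
\citet{Schweizer} and \citet{Paulin} obtain bounds that depend on how much
the mass of a mode can grow along the sequence of targets. The bounds of
\citet{Mathews} and \citet{LeeSG} involve the smallest mass of a mode or of
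a mixture component. \citet{Han} treat low-temperature Gibbs measures under
non-degeneracy conditions on the wells. For a general sequence of targets,
some condition of this kind is unavoidable. The same obstruction makes
parallel and simulated tempering exponentially slow on simple examples
\citep{Bhatnagar,Woodard}. Unfortunately, the masses of the modes are among
the things that one runs the algorithm to find out.

\citet{Koehler} show that a Markov chain with only $K$ slow eigenfunctions
samples well if it is started from roughly $K$ \emph{exact} draws from its
target. We use their notion of a higher-order spectral gap, but we have
exact draws from the prior only. We also use the classical fact that the
parameter which generated the data is a posterior draw at all times. It
underlies tests of posterior simulators \citep{Geweke} and is known in
physics as the Nishimori identity \citep{ZK}. \citet{Xun} likewise average
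over the data to analyse an annealed posterior sampler, for linear
measurements and under local log-concavity. We know of no earlier general
bound for SMC that dispenses with both global mixing and conditions on the
masses of the modes.

\subsection{Proposed approach}

Consider the expected contribution $h(\theta)$ of a particle at $\theta$ to
the final estimate of the evidence, relative to the true evidence. The
error of SMC is governed by the $L^2$ norms of such functions. They depend
on future data, and they are very large on a mode that is about to be
revived. Our main observation is that $h$ is a \emph{doubly stochastic}
kernel. It averages to one over $\theta$ for fixed future data, and to one
over future data for fixed $\theta$. Its component along any unit vector
chosen from past data therefore has mean square at most one. Thus $K$ slow
directions contribute at most $K$, and the MCMC move damps everything else.

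This gives the following results. In all the upper bounds, errors are
averaged over the prior predictive law of the data, and the moves may
depend on past data but not on the particle population.
\begin{itemize}
\item Theorem \ref{thm:main} is a finite-sample error bound for IBIS in an
arbitrary model. By Corollary \ref{cor:gap}, a gap below the $K$ largest
eigenvalues can replace the usual spectral gap, at the price of a factor
$K$ in the number of particles.
\item The bound applies to \SMCSQ with bootstrap filters. Proposition
\ref{prop:pmmh} extends the corollary to particle MCMC moves, when the
filters are accurate enough.
\item Theorem \ref{thm:smc2} bounds the total cost of \SMCSQ for strongly
mixing Lipschitz models with a bounded parameter. The posterior enters only
through the volume of its credible regions.
\item Proposition \ref{prop:temp} separates IBIS exponentially from
likelihood tempering on a Gaussian example. Proposition \ref{prop:lower}
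shows that the total number of slow directions in Theorem \ref{thm:main}
cannot be replaced by a quantity of smaller order.
\end{itemize}

\subsection{Plan, notations}

Section \ref{sec:prelim} describes the algorithms. Section \ref{sec:main}
states the bounds, Section \ref{sec:ill} gives two examples, and Section
\ref{sec:ext} discusses the scope of the results. The longer proofs are in
the appendices.

All spaces are Polish, and all kernels and densities are jointly measurable
in their arguments, including the data. The symbols $\P$ and $\E$ refer to
the experiment in which $\theta\sim\pi_0$, the data are drawn given
$\theta$, and the algorithm is then run on these data. We write
$\pi(\varphi)=\int\varphi\,d\pi$. For kernels $P$ and $Q$,
$(P\wedge Q)(\theta,\cdot)$ is the largest measure below both
$P(\theta,\cdot)$ and $Q(\theta,\cdot)$. The number of $\theta$-particles
is $N$, and the number of $x$-particles in each filter is $N_x$.

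\section{Preliminaries}\label{sec:prelim}

\subsection{The IBIS algorithm}

A model is given by $\pi_0$ and by functions $p(y_t|y_{1:t-1},\theta)$ that
are probability densities in $y_t$. Let $0=t_0<t_1<\cdots<t_R=T$ be
stopping times of the data, so that $R$ may be random. For $1\le k<R$, let
$P_k$ be a Markov kernel that is determined by $y_{1:t_k}$ and leaves
$\pi_{t_k}$ invariant.

\medskip\hrule\medskip
\noindent Draw $\theta^{1:N}$ independently from $\pi_0$. Put $\omega^n=1$
and $\hat Z_0=1$. For $t=1,\ldots,T$:
\begin{description}
\item[(a)] Put
$\hat Z_t=\hat Z_{t-1}\sum_n\omega^np(y_t|y_{1:t-1},\theta^n)/\sum_n\omega^n$.
\item[(b)] Multiply each $\omega^n$ by $p(y_t|y_{1:t-1},\theta^n)$, and put
$\hat\pi_t=\sum_n\omega^n\delta_{\theta^n}/\sum_n\omega^n$.
\item[(c)] If $t=t_k$ with $k<R$, replace the particles by $N$ independent
draws from $\hat\pi_tP_k$, and reset the weights to one.
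\end{description}
\hrule\medskip

If all weights vanish, $\hat Z_t$ stays at zero and $\hat\pi_t$ is an
arbitrary probability measure. The normalised weight function of stage $k$
is
\[
G_k(\theta)=\frac{p(y_{t_{k-1}+1:t_k}|y_{1:t_{k-1}},\theta)}
{p(y_{t_{k-1}+1:t_k}|y_{1:t_{k-1}})}
=\frac{d\pi_{t_k}}{d\pi_{t_{k-1}}}(\theta).
\]
Its second moment $\pi_{t_{k-1}}(G_k^2)=\pi_{t_k}(G_k)\ge1$ is the inverse
of the limiting relative effective sample size (ESS). We measure the length
of the sequence of targets by
\[
\bar R=\E\sum_{k=1}^R\pi_{t_k}(G_k)\ \ge\ \E R .
\]
For instance, suppose that a move is triggered when the limiting relative
ESS falls below $1/2$, and that one observation never multiplies the
posterior density by more than $\delta$. Then $\bar R\le2\delta^2\,\E R$.

\subsection{Particle filters and \SMCSQ}\label{sub:smc2}

In a state-space model, write $p_\theta(y_{1:t})$ for the likelihood. The
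bootstrap filter draws $x_1^{1:N_x}$ from $\mu_\theta$. At each later time
it resamples multinomially with weights $g_\theta(y_{t-1}|x_{t-1}^n)$ and
propagates with $f_\theta$; if all weights vanish, we let it resample
uniformly. Let $u_t$ be the random numbers used to produce $x_t^{1:N_x}$,
and let $\psi$ be the law of $u=u_{1:T}$. Put
\begin{equation}\label{eq:incr}
\hat p(y_t|y_{1:t-1},\theta,u)=\frac1{N_x}\sum_{n=1}^{N_x}g_\theta(y_t|x_t^n),
\qquad
w_t(\theta,u)=\frac{\prod_{s\le t}\hat p(y_s|y_{1:s-1},\theta,u)}
{p_\theta(y_{1:t})},
\end{equation}
with $w_t=1$ if the denominator is zero. The likelihood estimate is
unbiased \citep[Proposition 7.4.1]{DelMoral}, so that
$\psi\{w_t(\theta,\cdot)\}=1$.

The particles $x_t^{1:N_x}$ do not depend on $y_t$. Hence the first
expression in \eqref{eq:incr} is a probability density in $y_t$. It defines
an \emph{extended model}, with parameter $(\theta,u)$ and prior
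$\pi_0\otimes\psi$, in which the filter itself generates the data. By
unbiasedness, $(\theta,y_{1:T})$ has the same law in the two models. Data
from the original model are thus also data from the extended model, whose
posterior and weight functions are
\[
\bar\pi_t(d\theta,du)=\pi_t(d\theta)\psi(du)w_t(\theta,u),\qquad
\bar G_k=G_k\,w_{t_k}/w_{t_{k-1}} .
\]

\SMCSQ is IBIS for the extended model. Its move at time $t$ consists of
particle marginal Metropolis--Hastings (PMMH) steps \citep{ADH}. Such a
step proposes $\theta'\sim q(\theta,\cdot)$ and $u'\sim\psi$, and accepts
with probability $1\wedge\{r\,w_t(\theta',u')/w_t(\theta,u)\}$, where
$r=r(\theta,\theta')$ is the Metropolis--Hastings ratio for $\pi_t$. At the
end of the move, the unused numbers $u_{t+1:T}$ are redrawn. This leaves
$\bar\pi_t$ invariant, and expresses that the filters go on independently.

A function of $(\theta,x_{1:t})$ is estimated by averaging it over the
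weighted trajectories of each filter. The average is a function of
$(\theta,u,y_{1:t})$, and its mean under $\bar\pi_t$ is the exact posterior
mean \citep[Proposition 1 and Section 3.4]{CJP}. Our bounds for \SMCSQ
therefore cover the states as well as the parameter.

\section{Sequential inference with moves that mix locally}\label{sec:main}

\subsection{A general error bound}

Fix a number $L\ge1$. For each $k<R$, choose a non-negative kernel $Q_k$
and a number $K_k$, both determined by $y_{1:t_k}$, with the following
properties. Norms and inner products are those of $L^2(\pi_{t_k})$.
\begin{itemize}
\item[(A1)] $Q_k1\le1$ and $\pi_{t_k}Q_k\le\pi_{t_k}$.
\item[(A2)] There is a positive semi-definite operator $B_k$, of trace at
most $K_k$, such that
\[
\|Q_kf\|^2\le\langle f,B_kf\rangle+\frac{\|f\|^2}{2L}
\qquad\text{for all }f\in L^2(\pi_{t_k}).
\]
\end{itemize}
Put $e_k=1-\pi_{t_k}\{(P_k\wedge Q_k)1\}$. The main choice is $Q_k=P_k$.
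Then $e_k=0$, and $K_k$ may be taken to be the number of singular values of
$P_k$ above $(2L)^{-1/2}$, that is, the number of slow directions. Other
choices let us discard an unlikely part of the move, or compare it with a
simpler one. Define
\[
\eta=\E\Big\{\sum_{k\le R}\pi_{t_k}(G_k>L)+\sum_{k<R}e_k\Big\},\qquad
S=1+\E\sum_{k<R}K_k,\qquad
\eps_N=4\eta+13\sqrt{\frac{LS}{N}} .
\]

\begin{thm}\label{thm:main}
Run the algorithm of Section \ref{sec:prelim} on data drawn from the model,
and let (A1) and (A2) hold. Then, for every $N\ge1$ and $x>0$,
\begin{equation}\label{eq:evid}
\P\Big(\max_{t\le T}\big|\hat Z_t/Z_t-1\big|\ge x\Big)\le\frac{\eps_N}{x}.
\end{equation}
Moreover, for every $t\le T$ and every $\varphi:\Theta\to[0,1]$, which may
depend on $y_{1:t}$,
\begin{equation}\label{eq:post}
\E\big|\hat\pi_t(\varphi)-\pi_t(\varphi)\big|\le2\eps_N .
\end{equation}
\end{thm}

The proof is in Appendix A. The kernels may be reducible, and the slow
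directions at different stages need not be related in any way. Since
$\varphi$ may depend on the data, \eqref{eq:post} also bounds the mean
total variation distance between $\pi_t$ and the law, given the data, of
one draw from $\hat\pi_t$.

\subsection{The MCMC rejuvenation step}

Let $M$ be a reversible kernel, $K\ge1$ and $\lambda\in(0,1]$. We say that
$M$ has a \emph{gap $\lambda$ of order $K$} if
$\langle f,(I-M)f\rangle\ge\lambda\|f\|^2$ on a closed subspace of
codimension at most $K$. Order one is the usual spectral gap. The spectral
projection $\Pi$ of $M$ on $(1-\lambda,1]$ then has rank at most $K$,
because its range meets that subspace only at zero. So $m$ lazy steps,
$P=\{(I+M)/2\}^m$, satisfy
\begin{equation}\label{eq:lazy}
\|Pf\|^2\le\langle f,\Pi f\rangle+e^{-m\lambda}\|f\|^2 .
\end{equation}

\begin{cor}\label{cor:gap}
In the setting of Theorem \ref{thm:main}, let each move consist of $m$ lazy
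steps of a reversible kernel with a gap $\lambda$ of order $K$. Let
$\eps\in(0,1)$. Then \eqref{eq:evid} and \eqref{eq:post} hold with
$\eps_N\le\eps$ provided that
\[
m\ge\lambda^{-1}\log(16\bar R/\eps),\qquad N\ge6000\,K\bar R^2/\eps^3 .
\]
\end{cor}

\begin{proof}
Take $L=8\bar R/\eps$, $Q_k=P_k$ and $B_k=\Pi$. Markov's inequality gives
$\eta\le\bar R/L=\eps/8$, and $S\le K\bar R$.
\end{proof}

If the weights satisfy $G_k\le L$, then $\eta=0$, and a number of particles
of order $LK\,\E R/\eps^2$ is enough.

Gaps of order $K$ arise from mixtures, by a standard argument
\citep{Madras,Koehler}. Suppose that $\pi_t=\sum_{i\le K}c_i\pi^i$, and
that Metropolis--Hastings with proposal $q$ has spectral gap at least
$\lambda$ for each target $\pi^i$. Since
$\min(\sum_ia_i,\sum_ib_i)\ge\sum_i\min(a_i,b_i)$, the Dirichlet form for
$\pi_t$ is at least the mixture of the Dirichlet forms for the $\pi^i$. It
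is therefore at least $\lambda\|f\|^2$ if $\pi^i(f)=0$ for all $i$. The
corollary then applies. The weights $c_i$ play no role, and the algorithm
is not told what the components are.

\subsection{The PMCMC rejuvenation step}

A PMMH kernel with unbounded noise need not have a gap of any order. We
compare it with the ideal kernel instead. The noise of the filters is
measured by
\[
\zeta=\E\int\pi_T(d\theta)\psi(du)\,|w_T(\theta,u)-1| .
\]

\begin{prop}\label{prop:pmmh}
Run \SMCSQ with bootstrap filters and deterministic times $t_k$, on data
drawn from an arbitrary state-space model. Suppose that at each move the
ideal Metropolis--Hastings kernel for $\pi_{t_k}$ has a gap $\lambda$ of
order $K$. Let $L\ge1$, and let the move consist of
$m\ge\lambda^{-1}\log(8L)$ lazy PMMH steps, followed by one PMMH step that
proposes $\theta'=\theta$. Then \eqref{eq:evid} and \eqref{eq:post} hold
for the extended model with
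\[
\eps_N\le\frac{4\bar R}{L}+40\,mR\,\zeta+26\sqrt{\frac{LKR}{N}},
\]
where $\bar R$ refers to the exact weights $G_k$.
\end{prop}

The proof is in Appendix B. The accuracy required of the filters does not
depend on $N$ or $K$. Under (H1) below, inequality \eqref{eq:second} gives
$\zeta^2\le2\beta\delta T/N_x$ for $N_x\ge\beta\delta T$.

\subsection{Complexity}

In fixed dimension we can avoid any assumption on the mixing of the moves.
We keep the strong mixing conditions of \citet{CJP}, and replace their
conditions on the maximum likelihood estimator by a Lipschitz condition.
\begin{itemize}
\item[(H1)] The densities $\mu_\theta$, $f_\theta$ and $g_\theta$ are
positive. For each $\theta$, the ratio of any two of the densities
$\mu_\theta(\cdot)$ and $f_\theta(\cdot|x)$, as $x$ varies, is at most
$\beta$. Also $g_\theta(y|x)\le\delta g_\theta(y|x')$ for all $y,x,x'$.
\item[(H2)] $\Theta=[0,1]^d$, and the prior density lies between two
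positive constants. The functions $\log\mu_\theta$, $\log f_\theta$ and
$\log g_\theta$ are $c_0$-Lipschitz in $\theta$ for the supremum norm,
uniformly in their other arguments.
\end{itemize}
For $T\ge2$ and $\eps\in(0,1/2]$, put $\ell=\log(T/\eps)$ and
$A=\lceil\ell^2/\eps\rceil$. Let $\V\ge1$ be any number such that, for each
$t\le T$, some set $\mathcal C_t\subset\Theta$ determined by $y_{1:t}$
satisfies
\begin{equation}\label{eq:vol}
\operatorname{vol}(\mathcal C_t)\le\V\,t^{-d/2},\qquad
\E\,\pi_t(\Theta\setminus\mathcal C_t)\le1/A .
\end{equation}

\begin{thm}\label{thm:smc2}
Assume (H1), (H2) and \eqref{eq:vol}. There are constants $C_0$ and $C$,
depending only on $d$ and the constants in (H1) and (H2), for which the
following holds. Run \SMCSQ with bootstrap filters on data drawn from the
model, with
\[
t_k=T\wedge\Big(t_{k-1}+1\vee\Big\lfloor\frac{t_{k-1}}{C_0\ell}\Big\rfloor\Big),
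\qquad N_x=\lceil\beta\delta T\rceil,\qquad N=\lceil\V A^8\rceil .
\]
Let the move at time $t$ consist of $A$ PMMH steps, with proposal uniform
on $\theta+[-t^{-1/2},t^{-1/2}]^d$. Then $R\le C\ell^2$, the bounds
\eqref{eq:evid} and \eqref{eq:post} hold for the extended model with
$\eps_N\le C\eps$, and the algorithm simulates and weights at most
$C\,\V A^{10}T^2$ states.
\end{thm}

The proof is in Appendix C; we have not tried to optimise the powers of
$A$. The number of stages is $\bigO(\log^2T)$ for every model in this
class, singular and unidentified ones included. The sets $\mathcal C_t$ may
have any shape. If they can be taken to be unions of $K$ balls of radius
$t^{-1/2}$ times a power of $\ell$, the cost at fixed accuracy is $KT^2$ up
to logarithmic factors. This holds even when the PMMH chain would need
exponential time to pass between the balls. For a posterior spread along a
curve or a surface, $\V$ is a power of $T$. The value $\V=T^{d/2}$ is
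always admissible.

Besides invariance and the bound on the proposal density, the proof uses
one fact about the move: most particles accept at least one proposal. This
gives some support to the practice, proposed by \citet{CJP}, of calibrating
$N_x$ on the acceptance rate.

\section{Illustrations}\label{sec:ill}

\subsection{Model choice: sequential analysis against tempering}

The usual alternative to IBIS in batch problems is likelihood tempering
\citep{Neal,DDJ}. It is the same algorithm with weights
$p(y_{1:T}|\theta)^{\gamma_k-\gamma_{k-1}}$, where
$0=\gamma_0<\cdots<\gamma_R=1$. Consider the test of a Gaussian mean,
\[
\pi_0=\tfrac12\delta_0+\tfrac12\mathcal N(0,I_d),\qquad
y_t|\theta\sim\mathcal N(\theta,d\,I_d)\ \text{independently},\qquad T=d .
\]
Both algorithms use exact moves within each hypothesis. A particle at $0$
stays there, and any other particle is redrawn from the current target
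conditioned on $\theta\ne0$. Let $\varphi=\ind\{\theta\neq0\}$.

\begin{prop}\label{prop:temp}
There are absolute constants $C,c>0$ such that, for data drawn from this
model, the following holds.
\begin{enumerate}
\item[(a)] IBIS with $t_k=k$ satisfies
$\E|\hat\pi_T(\varphi)-\pi_T(\varphi)|\le\eps$ if $N\ge Cd^2/\eps^3$.
\item[(b)] Tempering with at most $R$ stages and $NR\le e^{cd}$ satisfies
$\E|\hat\pi_T(\varphi)-\pi_T(\varphi)|\ge1/12-o(1)$ as $d\to\infty$. This
holds for every choice of the $\gamma_k$, even an adaptive one.
\end{enumerate}
\end{prop}

The proof is in Appendix D. The mechanism in (b) is that of
\citet{Woodard}: the true hypothesis is exponentially unlikely at
intermediate temperatures. Part (a) shows that this is a defect of the
path, since another path reaches the same posterior with the same moves.

\subsection{The number of particles}

\begin{prop}\label{prop:lower}
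Let $K=2^j\ge4$ and $R\ge2j$. There is a model with $R$ stages, and moves
for which $L=2$, $\eta=0$ and $S\le KR$, such that $\P(\hat Z_T=0)>1/2$
whenever $N<KR/24$.
\end{prop}

The proof is also in Appendix D. On this example, Theorem \ref{thm:main}
gives the right order for $N$ at a fixed small error.

\section{Extensions}\label{sec:ext}

\subsection{Other data}

The bounds are averages of non-negative quantities. They therefore hold, up
to a factor $1/a$, for data generated from any fixed $\theta$ outside a set
of prior mass $a$. They also hold, up to a factor $c$, if the density of
the data is at most $c\,p(y_{1:T})$. They do not hold for every data set.
In the example of Proposition \ref{prop:temp}, replace each observation by
the sample mean. The final posterior is unchanged, but IBIS becomes
tempering with $\gamma_k=k/d$, and it fails.

\subsection{Automatic calibration}

The times and kernels in Theorem \ref{thm:main} may be supplied by an
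independent pilot run that reads the data in the same order. Indeed, given
the random numbers of the pilot, they are functions of past data. The
theorem does not cover tuning on the particles themselves, which destroys
the unbiasedness used in its proof. We leave that case open.

\subsection{Hard inference problems}

Consider a family of models in which the prior can be sampled and the
likelihood increments evaluated in polynomial time, and in which $\bar R$
is polynomial for $t_k=k$. Suppose that the partial posteriors admit
reversible kernels that can be simulated in polynomial time and have an
inverse polynomial gap of polynomial order. Then Corollary \ref{cor:gap}
samples the posterior in polynomial time, with small error on average over
the data. In such families, a few metastable states cannot make Bayesian
inference hard on average, however deep they are.

\begin{thebibliography}{99}\small

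\bibitem[Andrieu et~al.(2010)]{ADH}
Andrieu, C., Doucet, A. and Holenstein, R. (2010). Particle Markov chain
Monte Carlo methods. \emph{J. R. Statist. Soc. B}, 72:269--342.

\bibitem[Bhatnagar and Randall(2004)]{Bhatnagar}
Bhatnagar, N. and Randall, D. (2004). Torpid mixing of simulated tempering
on the Potts model. In \emph{Proc. 15th ACM--SIAM Symposium on Discrete
Algorithms}.

\bibitem[C\'erou et~al.(2011)]{Cerou}
C\'erou, F., Del Moral, P. and Guyader, A. (2011). A nonasymptotic theorem
for unnormalized Feynman--Kac particle models. \emph{Ann. Inst. Henri
Poincar\'e}, 47:629--649.

\bibitem[Chatterjee and Diaconis(2018)]{CD}
Chatterjee, S. and Diaconis, P. (2018). The sample size required in
importance sampling. \emph{Ann. Appl. Probab.}, 28:1099--1135.

\bibitem[Chopin(2002)]{Chopin02}
Chopin, N. (2002). A sequential particle filter method for static models.
\emph{Biometrika}, 89:539--552.

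\bibitem[Chopin(2004)]{Chopin04}
Chopin, N. (2004). Central limit theorem for sequential Monte Carlo methods
and its application to Bayesian inference. \emph{Ann. Statist.},
32:2385--2411.

\bibitem[Chopin et~al.(2013)]{CJP}
Chopin, N., Jacob, P.~E. and Papaspiliopoulos, O. (2013). \SMCSQ: an
efficient algorithm for sequential analysis of state space models.
\emph{J. R. Statist. Soc. B}, 75:397--426. arXiv:1101.1528.

\bibitem[Del Moral(2004)]{DelMoral}
Del Moral, P. (2004). \emph{Feynman--Kac Formulae}. Springer.

\bibitem[Del Moral et~al.(2006)]{DDJ}
Del Moral, P., Doucet, A. and Jasra, A. (2006). Sequential Monte Carlo
samplers. \emph{J. R. Statist. Soc. B}, 68:411--436.

\bibitem[Geweke(2004)]{Geweke}
Geweke, J. (2004). Getting it right: joint distribution tests of posterior
simulators. \emph{J. Am. Statist. Assoc.}, 99:799--804.

\bibitem[Han et~al.(2025)]{Han}
Han, R., Iyer, G. and Slep\v{c}ev, D. (2025). Time-complexity of sampling
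from a multimodal distribution using sequential Monte Carlo.
arXiv:2508.02763.

\bibitem[Jacob(2015)]{Jacob}
Jacob, P.~E. (2015). Sequential Bayesian inference for implicit hidden
Markov models and current limitations. arXiv:1505.04321.

\bibitem[Koehler et~al.(2024)]{Koehler}
Koehler, F., Lee, H. and Vuong, T.-D. (2024). Efficiently learning and
sampling multimodal distributions with data-based initialization.
arXiv:2411.09117.

\bibitem[Le Fay et~al.(2026)]{LeFay}
Le Fay, Y., Chopin, N. and Vihola, M. (2026). On the complexity of standard
and waste-free SMC samplers. arXiv:2604.03352.

\bibitem[Lee and Santana-Gijzen(2024)]{LeeSG}
Lee, H. and Santana-Gijzen, M. (2024). Convergence bounds for sequential
Monte Carlo on multimodal distributions using soft decomposition.
arXiv:2405.19553.

\bibitem[Madras and Randall(2002)]{Madras}
Madras, N. and Randall, D. (2002). Markov chain decomposition for
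convergence rate analysis. \emph{Ann. Appl. Probab.}, 12:581--606.

\bibitem[Marion et~al.(2023)]{Marion}
Marion, J., Mathews, J. and Schmidler, S.~C. (2023). Finite sample
complexity of sequential Monte Carlo estimators. \emph{Ann. Statist.}, 51.
arXiv:1803.09365.

\bibitem[Mathews and Schmidler(2022)]{Mathews}
Mathews, J. and Schmidler, S.~C. (2022). Finite sample complexity of
sequential Monte Carlo estimators on multimodal target distributions.
arXiv:2208.06672.

\bibitem[Neal(2001)]{Neal}
Neal, R.~M. (2001). Annealed importance sampling. \emph{Statist. Comput.},
11:125--139.

\bibitem[Paulin et~al.(2019)]{Paulin}
Paulin, D., Jasra, A. and Thiery, A. (2019). Error bounds for sequential
Monte Carlo samplers for multimodal distributions. \emph{Bernoulli},
25:310--340.

\bibitem[Schweizer(2012)]{Schweizer}
Schweizer, N. (2012). Non-asymptotic error bounds for sequential MCMC
methods in multimodal settings. arXiv:1205.6733.

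\bibitem[Woodard et~al.(2009)]{Woodard}
Woodard, D.~B., Schmidler, S.~C. and Huber, M. (2009). Sufficient
conditions for torpid mixing of parallel and simulated tempering.
\emph{Electron. J. Probab.}, 14:780--804.

\bibitem[Xun et~al.(2025)]{Xun}
Xun, Z., Gupta, S. and Price, E. (2025). Posterior sampling by combining
diffusion models with annealed Langevin dynamics. In \emph{Advances in
Neural Information Processing Systems}.

\bibitem[Zdeborov\'a and Krzakala(2016)]{ZK}
Zdeborov\'a, L. and Krzakala, F. (2016). Statistical physics of inference:
thresholds and algorithms. \emph{Adv. Phys.}, 65:453--552.

\end{thebibliography}

\section*{Appendix A: Proof of Theorem \ref{thm:main}}

We use the usual martingale decomposition of the SMC error
\citep{DelMoral}, with weights truncated as in the analysis of importance
sampling by \citet{CD}. Steps 1, 2 and 4 rely on the law of the data.

Write $\pi_{[k]}=\pi_{t_k}$, and let $\Y_k$ be the $\sigma$-field of the
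data up to time $t_k$. Statements about stage $k$ are made on the event
$\{k\le R\}\in\Y_{k-1}$, and statements about move $k$ on
$\{k<R\}\in\Y_k$. Steps 1--4 use only that $t_R$ is a stopping time bounded
by $T$, and not that $t_R=T$. We start from
\begin{equation}\label{eq:two}
\pi_{[k-1]}(G_kf)=\pi_{[k]}(f)\quad\text{for all }f\ge0,\qquad
\E\{G_k(\theta)|\Y_{k-1}\}\le1\quad\text{for each fixed }\theta\in\Theta.
\end{equation}
The first relation is Bayes' formula. For the second, note that $y_t$ has
conditional density $p(y_t|y_{1:t-1})$. So each factor
$p(y_t|y_{1:t-1},\theta)/p(y_t|y_{1:t-1})$ has conditional mean at most
one, and optional stopping applies.

Put $\tilde G_k=G_k\ind\{G_k\le L\}$ and $\tilde P_k=P_k\wedge Q_k$.

\paragraph{Step 1: the slow directions.}
Define $h_{R-1}=\tilde G_R$, and $h_{k-1}=\tilde G_k\,Q_kh_k$ for
$1\le k<R$. These functions are non-negative and bounded by $L^T$. We claim
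that, for $0\le k<R$,
\begin{equation}\label{eq:doubly}
\pi_{[k]}(h_k)\le1,\qquad
\E\{h_k(\theta)|\Y_k\}\le1\quad\text{for each }\theta .
\end{equation}
Both follow by backward induction. By \eqref{eq:two} and (A1), we have
$\pi_{[R-1]}(h_{R-1})\le1$ and
$\pi_{[k-1]}(h_{k-1})\le\pi_{[k]}(Q_kh_k)\le\pi_{[k]}(h_k)$. Next,
$\tilde G_k$ and $Q_k$ are $\Y_k$-measurable and $Q_k1\le1$. The induction
hypothesis thus gives $\E\{h_{k-1}(\theta)|\Y_k\}\le G_k(\theta)$ on
$\{k<R\}$, and the same bound is obvious on $\{k=R\}$. Conditioning on
$\Y_{k-1}$ and using \eqref{eq:two} completes the induction.

Now fix $y_{1:t_k}$, and let $f$ be a unit vector in $L^2(\pi_{[k]})$. As
in Schur's test, the Cauchy--Schwarz inequality and \eqref{eq:doubly} give
\[
\E\{\langle h_k,f\rangle^2|\Y_k\}
\le\E\{\pi_{[k]}(h_k)\,\pi_{[k]}(h_kf^2)|\Y_k\}
\le\pi_{[k]}\big[f^2\,\E\{h_k|\Y_k\}\big]\le1 .
\]
Expanding $B_k$ in its eigenvectors, we get
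$\E\{\langle h_k,B_kh_k\rangle|\Y_k\}\le K_k$. Since
$\tilde G_k^2\le LG_k$, we have
$\pi_{[k-1]}(h_{k-1}^2)\le L\|Q_kh_k\|^2$ on $\{k<R\}$, and
$\pi_{[k-1]}(h_{k-1}^2)\le L$ on $\{k=R\}$. Put
$v_k=\E\{\ind(k<R)\,\pi_{[k]}(h_k^2)\}$. Then (A2) yields
\[
v_{k-1}\le L\,\P(R=k)+L\,\E\{\ind(k<R)K_k\}+v_k/2 .
\]
Summing over $k=1,\ldots,T$ gives
\begin{equation}\label{eq:V}
\sum_{k\ge0}v_k\le2LS .
\end{equation}

\paragraph{Step 2: the mass lost by truncation.}
Let $\tilde P_R$ be the identity and $e_R=0$. Define measures $\nu_0=\pi_0$
and $\nu_k(f)=\nu_{k-1}(\tilde G_k\tilde P_kf)$. Then $\nu_k$ is
$\Y_k$-measurable, and $\rho_k=\pi_{[k]}-\nu_k$ is a non-negative measure
by induction. Moreover,
\[
\rho_k(1)=1-\pi_{[k-1]}(\tilde G_k\tilde P_k1)+\rho_{k-1}(\tilde G_k\tilde P_k1)
\le\pi_{[k]}(G_k>L)+e_k+\rho_{k-1}(G_k).
\]
By \eqref{eq:two}, $\E\{\rho_{k-1}(G_k)|\Y_{k-1}\}\le\rho_{k-1}(1)$.
Multiplying by $\ind(k\le R)$, taking expectations and summing, we obtain
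\begin{equation}\label{eq:loss}
\E\rho_R(1)\le\eta .
\end{equation}

\paragraph{Step 3: a martingale for fixed data.}
Put $\Gamma_t=(\hat Z_t/Z_t)\hat\pi_t$ and $\Gamma_{[k]}=\Gamma_{t_k}$,
with $\Gamma_0(1)=1$. Let $\theta_k^{1:N}$ be the particles just after move
$k$, and $\theta_0^{1:N}$ the initial ones. Then
\[
\Gamma_{[k]}(f)=\Gamma_{[k-1]}(1)\,\frac1N\sum_nG_k(\theta_{k-1}^n)f(\theta_{k-1}^n).
\]
The same formula holds inside a stage, with partial weights. By induction
and the invariance of the moves,
\begin{equation}\label{eq:unb}
\E\{\Gamma_t(f)|y_{1:T}\}=\pi_t(f)
\end{equation}
for every $f\ge0$, which may depend on all the data.

Attach a mark in $[0,1]$ to each particle. Initially $b_0^n=1$. If
$\theta_k^n$ was obtained by moving $\theta_{k-1}^j$, put
\[
b_k^n=b_{k-1}^j\,\ind\{G_k(\theta_{k-1}^j)\le L\}\,
\frac{d\tilde P_k(\theta_{k-1}^j,\cdot)}{dP_k(\theta_{k-1}^j,\cdot)}(\theta_k^n).
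\]
Let $\varphi$ take values in $[0,1]$ and depend on the data. Define
$\tilde h_{R-1}=\tilde G_R\varphi$ and
$\tilde h_{k-1}=\tilde G_k\tilde P_k\tilde h_k$, so that
$0\le\tilde h_k\le h_k$. Put
\[
D_{-1}=\pi_0(\tilde h_0)=\nu_R(\varphi),\qquad
D_k=\Gamma_{[k]}(1)\,\frac1N\sum_nb_k^n\,\tilde h_k(\theta_k^n),
\quad0\le k<R .
\]
Then $D_{R-1}\le\Gamma_{[R]}(\varphi)$.

Let $\mathcal G_k$ be generated by all the data and by the particles and
their ancestors up to generation $k$, with
$\mathcal G_{-1}=\sigma(y_{1:T})$. The measure $\Gamma_{[k]}$ is
$\mathcal G_{k-1}$-measurable. Given $\mathcal G_{k-1}$, the pairs
$(b_k^n,\theta_k^n)$ are independent and identically distributed, and the
parent $j$ is chosen with probability proportional to
$G_k(\theta_{k-1}^j)$. Hence, for $k\ge1$,
\begin{align*}
\E(D_k|\mathcal G_{k-1})
&=\Gamma_{[k-1]}(1)\frac1N\sum_jb_{k-1}^j
(\tilde G_k\tilde P_k\tilde h_k)(\theta_{k-1}^j)=D_{k-1},\\
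\operatorname{var}(D_k|\mathcal G_{k-1})
&\le\frac1N\,\Gamma_{[k]}(1)\,\Gamma_{[k]}\{P_k(h_k^2)\}.
\end{align*}
For $k=0$ the conditional mean is $D_{-1}$, and the conditional variance is
at most $\pi_0(h_0^2)/N$. The terms of
\[
D^*=\sum_{0\le k<R}\ind\{\Gamma_{[k]}(1)\le5\}\,(D_k-D_{k-1})
\]
are therefore orthogonal. By \eqref{eq:unb}, invariance and \eqref{eq:V},
\begin{equation}\label{eq:Dstar}
\E(D^{*2})\le\frac5N\sum_kv_k\le\frac{10LS}N .
\end{equation}

\paragraph{Step 4: a martingale in the data.}
Let $\mathcal F_t$ be generated by $y_{1:t}$ and by everything simulated
before $y_{t+1}$ is read. Given $\mathcal F_t$, the observation $y_{t+1}$
still has density $p(y_{t+1}|y_{1:t})$. As in \eqref{eq:two}, it follows
that $\Gamma_t(1)=\hat Z_t/Z_t$ is a non-negative supermartingale. Its mean
is one by \eqref{eq:unb}, so it is a martingale. Put
$\Delta=\E|\Gamma_{[R]}(1)-1|\le2$. Doob's inequality gives
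\begin{equation}\label{eq:doob}
\P\Big(\max_{t\le t_R}|\Gamma_t(1)-1|\ge x\Big)\le\Delta/x .
\end{equation}
Outside an event of probability at most $\Delta/4$, all the indicators in
$D^*$ thus equal one, and then
\[
\pi_{[R]}(\varphi)-\Gamma_{[R]}(\varphi)\le\pi_{[R]}(\varphi)-D_{R-1}
=\rho_R(\varphi)-D^*\le\rho_R(1)+|D^*| .
\]
The left-hand side is always at most one. It has mean zero, so its mean
absolute value is twice the mean of its positive part. With
$z=\eta+(10LS/N)^{1/2}$, \eqref{eq:loss} and \eqref{eq:Dstar} give
\[
\E|\Gamma_{[R]}(\varphi)-\pi_{[R]}(\varphi)|\le\Delta/2+2z .
\]
The choice $\varphi=1$ shows that $\Delta\le4z$. Hence, for every
$\varphi$,
\begin{equation}\label{eq:L1}
\E|\Gamma_{[R]}(\varphi)-\pi_{[R]}(\varphi)|\le4z\le\eps_N .
\end{equation}
Together with \eqref{eq:doob}, this proves \eqref{eq:evid}.

\paragraph{Step 5: intermediate times.}
Fix $t$ and a function $\varphi$ determined by $y_{1:t}$. Let $\tau$ be the
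first $t_k\ge t$. Ending the algorithm at $\tau$ does not increase $\eta$
or $S$, so \eqref{eq:L1} holds at time $\tau$. No move takes place between
the computation of $\Gamma_t$ and that of $\Gamma_\tau$. For $s\ge t$, the
processes $\Gamma_{s\wedge\tau}(\varphi)$ and
$\Gamma_{s\wedge\tau}(1-\varphi)$ are thus supermartingales. Their sum is a
martingale, so both are martingales, as is $\pi_{s\wedge\tau}(\varphi)$. By
Jensen's inequality, $\E|\Gamma_t(\varphi)-\pi_t(\varphi)|\le\eps_N$.
Finally, $|\hat\pi_t(\varphi)-\Gamma_t(\varphi)|\le|1-\Gamma_t(1)|$, which
gives \eqref{eq:post}. \qed

\section*{Appendix B: Proof of Proposition \ref{prop:pmmh}}

We apply Theorem \ref{thm:main} to the extended model, with $4L$ in place
of $L$. Let $\bar\P$ be the law of $(\theta,u,y_{1:T})$ in that model, and
put $z_t=\int\pi_t(d\theta)\psi(du)|w_t-1|$. Then $\E z_t$ is the $L^1$
distance between two laws of $(\theta,u,y_{1:t})$: the one given by
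$\bar\P$, and the one in which $u$ is independent of $(\theta,y_{1:t})$.
Marginalising reduces this distance, so $\E z_t\le\zeta$.

We have $w\ind(w>2)\le2(w-1)_+$ and $w\ind(w<1/2)\le(1-w)_+$. Hence
$\bar\P(w_t>2)\le\zeta$ and $\bar\P(w_t<1/2)\le\zeta$, and
\begin{equation}\label{eq:extw}
\sum_k\E\,\bar\pi_{t_k}(\bar G_k>4L)=\sum_k\bar\P(\bar G_k>4L)
\le\bar R/L+2R\zeta .
\end{equation}

Fix a move time $t$, and write $w=w_t(\theta,u)$ and $w'=w_t(\theta',u')$.
Compare a PMMH step with the following ideal step: propose $\theta'$ from
$q$, accept with probability $1\wedge r$, and on acceptance draw $u'$ from
$w'\psi$. Both steps are reversible for $\bar\pi_t$. The total variation
distance between two such steps is at most the $L^1$ distance between their
accepted parts. Its mean under $\bar\pi_t$ is thus at most
\[
\int\pi_t(d\theta)q(\theta,d\theta')\psi(du)\psi(du')\,
\big|w\wedge(rw')-ww'(1\wedge r)\big| .
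\]
Now $w\wedge(rw')$ lies between $(w\wedge w')(1\wedge r)$ and
$(w\vee w')(1\wedge r)$, and $|ww'-1|\le w|w'-1|+|w-1|$. So the integrand
is at most $(1\wedge r)\{2|w-1|+(1+w)|w'-1|\}$. The measure
$\pi_t(d\theta)q(\theta,d\theta')(1\wedge r)$ is symmetric, with marginals
below $\pi_t$. The integral is therefore at most $4z_t$.

Let $Q_k$ be the move with each of its $m+1$ steps replaced by the ideal
one. All steps preserve $\bar\pi_t$, so a telescoping sum gives
$\E e_k\le4(m+1)\zeta$. The last ideal step redraws $u$ from its
conditional law given $\theta$. Hence
\[
Q_kF=\{(I+M)/2\}^mJF,\qquad JF(\theta)=\int F(\theta,u)w_t(\theta,u)\psi(du),
\]
where $M$ is the ideal kernel on $\Theta$. The operator $J$ is a
contraction from $L^2(\bar\pi_t)$ to $L^2(\pi_t)$. By \eqref{eq:lazy}, (A2)
holds with $B_k=J^*\Pi J$, whose trace is at most $K$. Thus $S\le KR$, and
\eqref{eq:extw} gives
$\eta\le\bar R/L+(4m+6)R\zeta\le\bar R/L+10mR\zeta$. \qed

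\section*{Appendix C: Proof of Theorem \ref{thm:smc2}}

The constant $C$ may change from line to line. Once $t_{k-1}\ge2C_0\ell$,
each stage but the last multiplies the time by at least $1+1/(2C_0\ell)$.
Hence $R\le C\ell^2$ and $R/A\le C\eps$. The number of states simulated is
at most $NN_xT(1+AR)\le C\V A^{10}T^2$. It remains to bound $\eps_N$.

\paragraph{Step 1: the exact weights.}
We show that, for a suitable $C_0$,
\begin{equation}\label{eq:tail}
\sum_k\E\,\pi_{t_k}(G_k>A)\le C\eps .
\end{equation}
The predictive density of a state is a mixture of the $f_\theta(\cdot|x)$.
So (H1) gives, for any past $y_{1:s}$ and any block $z$ of further
observations,
\begin{equation}\label{eq:quasi}
\beta^{-1}p_\theta(z)\le p_\theta(z|y_{1:s})\le\beta\,p_\theta(z).
\end{equation}
Also, the one-step predictive densities of any two parameters have ratio at
most $\delta'=\delta e^{c_0}$. A stage of length one thus has
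$G_k\le\delta'$, and contributes at most $\delta'/A$ to \eqref{eq:tail}.

Consider a stage from $t$ to $t+p$ with $p\ge2$, so that
$p\le t/(C_0\ell)$. Let $\theta$ be the parameter that generated the data.
Given $y_{1:t}$, draw $\theta'$ from $\pi_t$ independently of everything
else. Write $\Lambda_s=p_\theta(y_{1:s})/p_{\theta'}(y_{1:s})$. The mean of
$\Lambda_t/\Lambda_{t+p}$ over $\theta'$ is $1/G_k(\theta)$. On
$\{G_k(\theta)>A\}$, Markov's inequality shows that
$\Lambda_{t+p}/\Lambda_t>A/2$ with conditional probability at least $1/2$.
Therefore
\begin{equation}\label{eq:replica}
\E\,\pi_{t_k}(G_k>A)=\P\{G_k(\theta)>A\}
\le2\,\P(\Lambda_{t+p}/\Lambda_t>A/2).
\end{equation}
Let $\alpha_n(\theta,\theta')=\int(p_\theta p_{\theta'})^{1/2}dy_{1:n}$,
which is non-increasing in $n$. Put
\[
a=\frac1{e\beta},\quad b=\frac{16}{a^2},\quad D=\delta'\beta^4b^2,\quad
m_0=\lceil D\beta^2\log(4/a^2)\rceil,\quad n=m_0p,\quad C_0=(d+1)m_0 .
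\]

\emph{Pairs with $\alpha_n\le a$ are unlikely.} By \eqref{eq:quasi},
$\alpha_{s+n}\le\beta\alpha_s\alpha_n$, so such pairs have
$\alpha_t\le e^{-\lfloor t/n\rfloor}$. The function
$\log p_\theta(y_{1:t})$ is $2c_0t$-Lipschitz in $\theta$. Integrating over
a neighbourhood of radius $1/t$ shows that
$p_\theta(y_{1:t})\le Ct^dZ_t$ for every $\theta$. With respect to
$\pi_0(d\theta)\pi_0(d\theta')dy_{1:t}$, the triple
$(\theta,\theta',y_{1:t})$ has density
$p_\theta p_{\theta'}/Z_t\le Ct^d(p_\theta p_{\theta'})^{1/2}$. Since
$t/n\ge(d+1)\ell$,
\begin{equation}\label{eq:far}
\P\{\alpha_n(\theta,\theta')\le a\}\le Ct^de^{-\lfloor t/n\rfloor}\le C\eps/T .
\end{equation}

\emph{Pairs with $\alpha_n>a$ have moderate likelihood ratios.} Fix such a
pair, and write $\P_\theta$ for the law of the data given $\theta$. Let
$F=\{b^{-1}\le\Lambda_s\le b\text{ for all }s\le n\}$. The maximal
inequality for non-negative martingales gives
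$\P_{\theta'}(\max_s\Lambda_s>b)\le1/b$ and
$\P_\theta(\min_s\Lambda_s<1/b)\le1/b$. Split the integral $\alpha_n$ over
these two events and $F$, and apply the Cauchy--Schwarz inequality to each
part. This gives $a<\P_\theta(F)^{1/2}+2b^{-1/2}$, so
$\P_\theta(F)\ge a^2/4$.

Let $H$ be the set of blocks of length $p$ for which
$\max_{s\le p}\Lambda_s>\beta^2b^2$, and let $\kappa=\P_\theta(H)$. Cut
$y_{1:n}$ into $m_0$ blocks of length $p$. By \eqref{eq:quasi}, each lies
in $H$ with probability at least $\kappa/\beta$ given the preceding ones.
If one does, then $\Lambda$ is multiplied by more than $b^2$ within that
block, again by \eqref{eq:quasi}, and $F$ fails. Hence
$a^2/4\le e^{-m_0\kappa/\beta}$, which gives $\beta\kappa\le1/D$.

Use \eqref{eq:quasi} once more. From any time and any past, the probability
that $\Lambda$ is multiplied by more than $\beta^4b^2$ at some point in the
next $p$ steps is at most $\beta\kappa\le1/D$. When this first happens, the
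factor is at most $D$. The event $\Lambda_{t+p}/\Lambda_t>D^j$ requires $j$
such passages in succession. It follows that
$\P_\theta(\Lambda_{t+p}/\Lambda_t>D^j|y_{1:t})\le D^{-j}$, and so
\[
\P_\theta(\Lambda_{t+p}/\Lambda_t>x\,|\,y_{1:t})\le D/x,\qquad x>0 .
\]
With \eqref{eq:replica} and \eqref{eq:far}, the stage contributes at most
$4D/A+C\eps/T$. Summing over the stages proves \eqref{eq:tail}.

\paragraph{Step 2: the noise of the filters.}
For all $\theta$, all data and all $t\le T$,
\begin{equation}\label{eq:second}
\psi\{w_t(\theta,\cdot)^2\}\le(1+\beta\delta/N_x)^t\le e .
\end{equation}
Bounds of this form are due to \citet{Cerou}; we recall a proof. By (H1),
the function $H_s(x)=p_\theta(y_{s:t}|x_s=x)$ satisfies
$\sup H_s\le\beta\delta\inf H_s$. Multiply $N_x^{-1}\sum_nH_s(x_s^n)$ by
the filter's estimate of $p_\theta(y_{1:s-1})$. For fixed data this is a
martingale in $s$, with mean $p_\theta(y_{1:t})$ and final value
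$p_\theta(y_{1:t})w_t$. The $x_s^n$ are conditionally independent and
identically distributed, so each step multiplies the second moment by at
most $1+\beta\delta/N_x$.

It follows that $\bar\pi_t(w_t>A)\le e/A$. Also
$\bar\pi_t(w_t<1/A)\le1/A$, by the definition of $\bar\pi_t$. Take $L=A^3$.
Arguing as for \eqref{eq:extw} and using \eqref{eq:tail}, we get
\begin{equation}\label{eq:tailbar}
\sum_k\E\,\bar\pi_{t_k}(\bar G_k>L)\le C\eps+(e+1)R/A\le C\eps .
\end{equation}

\paragraph{Step 3: acceptance.}
Let $\mathsf a(\theta,u)$ be the probability that one PMMH step at time $t$
is accepted. The proposal falls in $\Theta$ with probability at least
$2^{-d}$; let $q^\circ$ be the proposal conditioned on this event. By
\eqref{eq:second} and the Paley--Zygmund inequality,
$\psi\{w_t(\theta',\cdot)\ge1/2\}\ge1/(4e)$. Jensen's inequality then gives
\[
\frac1{\mathsf a(\theta,u)}\le4e\,2^d\Big\{1+2w_t(\theta,u)
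\int\frac{q^\circ(\theta,d\theta')}{r(\theta,\theta')}\Big\}.
\]
Integrate over $u$ using \eqref{eq:second}, and then over $\theta$ and the
data using the bounds on the prior:
\[
\E\,\bar\pi_t(1/\mathsf a)\le C+C\sup_{|\theta-\theta'|_\infty\le t^{-1/2}}
\int\frac{p_\theta(y_{1:t})^2}{p_{\theta'}(y_{1:t})}\,dy_{1:t} .
\]
The last integral is at most the same integral for the joint densities of
$(x_{1:t},y_{1:t})$. These are products of $2t$ conditional densities. Each
pair of factors has $\chi^2$ divergence at most
$(e^{c_0/\sqrt t}-1)^2\le C/t$. The integral is thus at most
$(1+C/t)^{2t}\le C$. Since $(1-\mathsf a)^A\le1/(A\mathsf a)$, a particle
drawn from $\bar\pi_t$ rejects all $A$ proposals with probability at most
$C/A$, on average over the data.

\paragraph{Step 4: the kernels $Q_k$.}
Let $t=t_k$, write $\pi_t(\theta)$ for the posterior density, and put
\[
\mathcal H=\big\{(\theta,u):\ \pi_t(\theta)\ge t^{d/2}/(\V A),\
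w_t(\theta,u)\ge1/A\big\}.
\]
Inside $\mathcal C_t$, the first condition fails on a set of posterior mass
at most $1/A$. Hence \eqref{eq:vol} gives
$\E\,\bar\pi_t(\mathcal H^c)\le3/A$. Let $Q_k$ be the part of $P_k$ in
which at least one proposal is accepted and the final state lies in
$\mathcal H$. Then $Q_k\le P_k$, so (A1) holds. By Step 3 and invariance,
$\E e_k\le C/A$.

If some proposal is accepted, the chain ends at one of the $A$ proposals.
The law of each proposal is below $t^{d/2}d\theta'\psi(du')$, and redrawing
$u_{t+1:T}$ preserves this measure. On $\mathcal H$ this measure is below
$\V A^2\bar\pi_t$. So $Q_k$ has a density with respect to $\bar\pi_t$ that
is bounded by $\V A^3$. The density integrates to at most one, so the
squared Hilbert--Schmidt norm of $Q_k$ is at most $\V A^3$. Thus (A2) holds
with $B_k=Q_k^*Q_k$ and $K_k=\V A^3$.

With \eqref{eq:tailbar}, we obtain $\eta\le C\eps$ and
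$LS/N\le A^3\cdot R\V A^3/(\V A^8)=R/A^2\le C\eps^2$. Theorem
\ref{thm:main} completes the proof. \qed

\section*{Appendix D: Proofs of Propositions \ref{prop:temp} and
\ref{prop:lower}}

\paragraph{Proposition \ref{prop:temp}(a).}
Each move is a projection of rank two. Write
$\pi_{k-1}=\omega_0\pi^0+\omega_1\pi^1$, where $\pi^0=\delta_0$ and $\pi^1$
is Gaussian with covariance $vI_d$, $v\le1$. Let $m_i$ be the predictive
density of $y_k$ under $\pi^i$. Since $p(y_k|y_{1:k-1})\ge\omega_im_i(y_k)$,
\[
\E\{\pi_{k-1}(G_k^2)|y_{1:k-1}\}
\le\sum_{i=0,1}\int\pi^i(d\theta)\int\frac{p(y|\theta)^2}{m_i(y)}\,dy
=1+\Big(1+\frac vd\Big)^d\le4 .
\]
Thus $\eta\le4d/L$ and $S\le2d$. Apply Theorem \ref{thm:main} with
$L=64d/\eps$.

\paragraph{Proposition \ref{prop:temp}(b).}
The likelihood is proportional to $\exp(-|\bar y-\theta|^2/2)$, where
$\bar y$ is the sample mean. The event $1.99d\le|\bar y|^2\le2.01d$ has
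probability tending to $1/2$; fix data in this event. The Bayes factor in
favour of $\theta\ne0$ is $2^{-d/2}\exp(|\bar y|^2/4)\ge e^{0.15d}$. So
$\pi_T(\varphi)\to1$, uniformly over such data.

At exponent $\gamma$, a fresh non-zero particle satisfies
$\bar y-\theta\sim\mathcal N\{\bar y/(1+\gamma),I_d/(1+\gamma)\}$. For
$\gamma\le1/10$, the mean of $|\bar y-\theta|^2$ exceeds $2.55d$. By
Gaussian concentration, there is $c_1>0$ such that, for large $d$,
$|\bar y-\theta|^2\ge2.41d$ except with probability $e^{-c_1d}$. We modify
the algorithm by conditioning all draws at exponents $\gamma\le1/10$ on
this inequality. This changes its law by at most $NRe^{-c_1d}$ in total
variation. Each such particle now has a log-likelihood at least $d/5$ below
that of $\theta=0$.

Let $k^*$ be the first $k$ with $\gamma_k>1/10$. Let $p_k$ be the fraction
of non-zero particles after stage $k$; at the last stage, let it be their
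total normalised weight. Then $p_0$ has mean $1/2$. Put
$s_k=(\gamma_k-\gamma_{k-1})d/5$. For $k\le k^*$, the mean of $p_k$ given
the earlier stages and $\gamma_k$ is at most
\[
\frac{p_{k-1}e^{-s_k}}{1-p_{k-1}+p_{k-1}e^{-s_k}}
\le p_{k-1}\exp\{-(1-p_{k-1})s_k\},
\]
by convexity of the exponential. So $(p_{k\wedge k^*})$ is a
supermartingale, and it ever exceeds $3/4$ with probability at most $2/3$.
Stopped at that time or at $k^*$, the process $p_k\exp(\gamma_kd/20)$ is
also a supermartingale. Since $\gamma_{k^*}>1/10$, Markov's inequality
shows that $p_{k^*}<1/(2N)$ with probability at least $1/3-2Ne^{-d/200}$.

On this event, either $k^*$ is the last stage and
$\hat\pi_T(\varphi)<1/2$, or no non-zero particle is left and
$\hat\pi_T(\varphi)=0$. Take $c<\min(c_1,1/200)$. The mean error is then at
least $\frac12\cdot\frac13\cdot\frac12-o(1)$. \qed

\paragraph{Proposition \ref{prop:lower}.}
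Let $\theta$ be uniform on $\{0,1\}^j$, let $T=R$ and $t_k=k$, and let
every $P_k$ be the identity. The first $n=R-j\ge R/2$ observations are
constant, and the last $j$ reveal the coordinates of $\theta$ one at a
time. Then $G_k\le2$, and (A2) holds with $Q_k=B_k=I$ and $K_k=K$.

The first $n$ resampling steps form a neutral Wright--Fisher model, and we
count ancestors in the usual way. If $s\le N$ particles choose parents
uniformly, Bonferroni's inequality bounds the mean number of distinct
parents by
\[
s-\binom s2\frac1N+\binom s3\frac1{N^2}\le s-\frac{(s-1)^2}{3N} .
\]
Let $1+b_i$ be the mean number of ancestors, $i$ generations back, of the
particles present after step $n$. Jensen's inequality gives
$b_{i+1}\le b_i-b_i^2/(3N)$, and hence $b_n\le3N/n$. These particles are
independent of $\theta$. One of them therefore equals $\theta$ with
probability at most $(1+3N/n)/K$, which is below $1/2$ if $N<KR/24$. If
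none does, then $\hat Z_T=0$. \qed

\end{document}
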